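# When Does a Trained Graph Transformer Generalize? A Small Gradient Suffices on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing training analysis of Graph Transformers follows one trajectory, from a special initialization, on a specific random data model. This paper gives a generalization guarantee that needs none of these. We study a one-layer Graph Transformer whose relative positional encoding enters both the attention logits and the values. Labels are decided by a vote with margin $\Delta$ among $K$ unknown types of neighbors, which make up at least a fraction $\gamma$ of the attended nodes. The graph and all other node patterns are arbitrary. For small weight decay, we prove that every point with a small training gradient is approximately sparse and generalizes from $\tilde O(K/(\gamma\Delta^2))$ labels. The dependence on $\gamma$ is tight, and every rotation-invariant learner on mean-aggregated features needs $\Omega(K/(\gamma^2\Delta^2))$ labels. With a linear readout and clipped logits, gradient descent finds such a point in polynomial time from any initialization. Without clipping, training can take time $e^{\Omega(1/\gamma)}$. If positions enter only the logits, it can fail forever.

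## 1 Introduction

Graph Transformers (GTs) let each node attend to other nodes according to their features and relative positions (Ying et al., 2021). Li et al. (2024) began the study of their training and generalization. In their model, a label is the majority vote of the discriminative nodes in a *core neighborhood* at an unknown distance. They argue that training sparsifies attention, so that a GT needs fewer labels than a graph convolutional network (GCN).

Their analysis starts from pre-trained embeddings and uses randomly placed non-discriminative patterns. Its label bound grows with the squared size of the core neighborhood. As they point out, their comparison with GCNs is between two sufficient conditions. Two questions remain.

- *Does training succeed when the graph, the irrelevant features and the initialization are chosen by an adversary?*
- *In that case, what do self-attention and positional encoding (PE) gain, and what do they cost?*

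There is reason to expect failure. Softmax can suppress a useful node exponentially, and its gradient vanishes with it. Rare patterns also let the model memorize the labeled nodes. We show that neither effect prevents generalization at a stationary point. The **technical contributions** are as follows.

**First, a small gradient implies generalization on every graph.** The guarantee holds simultaneously for all approximately stationary points, so it is independent of the optimizer and the initialization. It needs no overparameterization and no bound on the logits. To our knowledge, it is the first result of this kind for softmax attention.

**Second, the worst-case effect of self-attention is determined.** Up to logarithms, training the attention lowers the label complexity from $\Theta(\gamma^{-2})$ to $\Theta(\gamma^{-1})$. It raises the training time from polynomial to $e^{\Theta(1/\gamma)}$. Clipping the logits keeps the gain and removes the cost.

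**Third, the placement of the PE matters.** With a linear readout and a PE that only biases the logits, gradient flow can fail permanently, even with unanimous votes and unlimited labels.

## 2 Related Works

**Theory of attention on graphs.** Besides Li et al. (2024), Fountoulakis et al. (2023) study graph attention on block models, and Ayday et al. (2026) study Gaussian process limits of GTs. Position- or relation-dependent keys and values were used by Shaw et al. (2018), Busbridge et al. (2019) and Hu et al. (2020). Our model is a one-layer version of this design.

**Training softmax attention.** Convergence results use conditions on token scores (Tarzanagh et al., 2023), one relevant token per input (Wu et al., 2025), Gaussian data (Goel et al., 2026; Gabet et al., 2026), or many heads (Deora et al., 2024; Petit et al., 2026). Oymak et al. (2023) and Barnfield et al. (2025) separate attention from pooling on specific distributions.

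Two known observations underlie our proof. Lu et al. (2021) and Tian et al. (2024) derive, under simplifying assumptions, a quadratic relation between a token's logit and its value along training. Varre et al. (2026) trace sparsity to the centering in the softmax Jacobian. We use static versions of both that hold for arbitrary data.

**Guarantees for other networks.** Brutzkus et al. (2018) prove distribution-free learning of separable data by leaky ReLU networks. Frei et al. (2023) derive generalization from optimality conditions on high-dimensional data. Weight decay on a product of parameters is known to induce sparsity (Hoff, 2017). Lower bounds from rotation invariance go back to Ng (2004) and Warmuth and Vishwanathan (2005).

## 3 Problem Formulation and Learning Algorithm

Let $\mathcal G=(\mathcal V,\mathcal E)$ be any finite graph. Node $n$ has a label $y_n\in\{\pm1\}$ and a feature $x_n$, which is one of $M$ orthonormal patterns. Let $\mathcal D$ be any distribution on $\mathcal V$. The labeled multiset $\mathcal L$ consists of $L$ independent draws from $\mathcal D$. The test error of a model $F$ is $\Pr_{n\sim\mathcal D}[y_nF(n)\le0]$.

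Each pair of nodes has a *relation* $\tau(n,s)\in[R]$. The main example is the pattern of $s$ together with its truncated shortest-path distance from $n$. The pattern of $n$ may also be included, which makes attention depend on the query. The main theorem holds for any fixed map $\tau$.

Each node also has a fixed probability vector $\omega_n$ on $\mathcal V$, such as the uniform distribution on its aggregation set. Relation $j$ has a trainable logit $a_j\in\mathbb R$ and a trainable value $v_j\in\mathbb R^m$. The model is

$$
F(n)=\frac1\Delta\,\Phi\!\left(\frac{\sum_s\omega_n(s)\,e^{a_{\tau(n,s)}}\,v_{\tau(n,s)}}{\sum_s\omega_n(s)\,e^{a_{\tau(n,s)}}}\right),\qquad \Phi(h)=h_1+w_O^\top\mathrm{Relu}(W_Oh_{2:m}).\tag{1}
$$

Since the patterns are orthonormal, the main example amounts to one merged key-query vector and one value matrix per distance.

The readout $\Phi$ is a two-layer perceptron with $P$ weights, bypassed by one skip coordinate. Let $\Lambda\ge1$ be a fixed upper bound on its Lipschitz constant. The *linear readout* is the case $m=1$, $P=0$, $\Lambda=1$. The output scale is set by the margin $\Delta$ of Section 4.2.

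With $\psi=(a,v)$ and weight decay $\lambda>0$, the training problem is

$$
\min_\psi\ \mathcal J(\psi)=\frac1L\sum_{n\in\mathcal L}\ell(y_nF(n))+\frac\lambda2\|\psi\|^2\quad\text{subject to}\quad B_-\le a_j\le B,\tag{2}
$$

where $-\infty\le B_-\le0\le B\le\infty$. Infinite limits give unclipped attention. The choice $B_-=B=0$ freezes the attention and gives a GCN.

The slope $\varrho=-\ell'$ must satisfy, for some $\varrho_0>0$,

$$
0\le\varrho\le1,\qquad\varrho(t)\ge\varrho_0\ \text{ for }t\le\tfrac12,\qquad t\varrho(t)\le\lambda\ \text{ for }t>1.\tag{3}
$$

The hinge loss satisfies (3) with $\varrho_0=1$. So does the *smoothed hinge*, given by $\varrho(t)=\min\{1,2(1-t)_+\}$ and $\ell(1)=0$. For $\lambda\le1/e$, the rescaled logistic loss $\log(1+\lambda^t)/\log(1/\lambda)$ satisfies it with $\varrho_0=\sqrt\lambda/2$. At a kink of $\ell$ or Relu, any subgradient may be used.

**Training algorithm.** We allow any algorithm that stops at a point of the following kind.

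**Definition 3.1.** A feasible $\psi$ is *near-stationary* if
$$\|\nabla_a\mathcal J+\lambda\nu\|^2+\|\nabla_v\mathcal J\|^2\le\lambda^2$$
for some $\nu\in\mathbb R^R$ such that $\nu_j>0$ only if $a_j=B$, and $\nu_j<0$ only if $a_j=B_-$.

Without clipping, this says $\|\nabla\mathcal J\|\le\lambda$. The perceptron may be trained in any way and need not be stationary.

## 4 Theoretical Results

### 4.1 Theoretical Insights

**(P1) A useful relation cannot remain suppressed.** At stationarity, its logit is at least a quadratic function of its value. This bounds the total residual of the labeled nodes, independently of $L$ and $\lambda$.

**(P2) Softmax normalization limits memorization.** The loss gradients of the logits sum to zero. Any promotion must be balanced by suppression, and the bounded residual can pay for only a limited amount of suppression.

**(P3) Values should depend on position.** Positive attention weights cannot correct a pattern whose meaning changes sign with distance.

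### 4.2 Data Model Assumptions

Let $c_{nj}=\sum_{s:\tau(n,s)=j}\omega_n(s)$ be the share of relation $j$ around node $n$.

**Assumption 4.1.** There are an unknown set $\mathcal K\subseteq[R]$ of size $K\ge1$, unknown weights $w_j\in[-1,1]$, and $\gamma,\Delta\in(0,1]$ such that

$$
\sum_{j\in\mathcal K}c_{nj}\ge\gamma,\qquad y_n\sum_{j\in\mathcal K}w_jc_{nj}\ge\Delta\sum_{j\in\mathcal K}c_{nj}\tag{4}
$$

with probability at least $1-\epsilon_0$ over $n\sim\mathcal D$. Nodes that violate (4) are called *inconsistent*.

Nothing is assumed about the other relations. They may be correlated with the labels or identify individual nodes.

The vote of Li et al. (2024) is the case $K=2$, $w=(1,-1)$, where $\mathcal K$ holds the two discriminative patterns at the core distance. Then $\Delta$ bounds from below their winning margin divided by the number of voters. Suppose that $\omega_n$ spreads equal mass uniformly over each of at most $z_{\max}$ distance classes, and that voters form at least a fraction $\gamma_d$ of each core neighborhood. Then one may take $\gamma=\gamma_d/z_{\max}$, whatever the size of the graph.

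### 4.3 Main Theoretical Results

Throughout, $C$ and $c$ denote large and small positive absolute constants. Put

$$
\Gamma=\max\{\gamma^{-1},\,e^{-B}\gamma^{-2}\},\qquad E=\exp(\min\{B,\,CK\Gamma\}).
$$

**Theorem 4.2 (Every near-stationary point generalizes).** Let Assumption 4.1 hold. Suppose either that $\epsilon_0=0$, or that $B_-=0$ and $\epsilon_0\le\lambda\Delta K/200$. Let $\epsilon\in(0,1)$ and

$$
\frac{\lambda}{\varrho_0}\le\frac{\epsilon}{CK\Gamma E},\qquad L\ge\frac C\epsilon\left(\frac{m\Lambda^2K\Gamma}{\Delta^2}+P\right)\log^2(2RL).\tag{5}
$$

Then, with probability at least $0.99$ over $\mathcal L$, every near-stationary point for every $\Lambda$-Lipschitz readout has test error at most $\epsilon$.

**Corollary 4.3 (Any initialization).** Under the same conditions, use the linear readout and the smoothed hinge. Start projected gradient descent at any feasible point with $\mathcal J\le J_0$, where $J_0\ge1$, and use step size $c\lambda\Delta^2/J_0$. With probability at least $0.99$, all but $O(J_0^2\lambda^{-3}\Delta^{-2})$ iterates have test error at most $\epsilon$.

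For constant $\epsilon$ and $J_0$, and the largest $\lambda$ allowed by (5), the bounds are as follows.

| Attention | Labels | Iterations |
|---|---|---|
| Frozen (GCN) | $\tilde O(K/(\gamma^2\Delta^2))$ | $O(K^3\gamma^{-6}\Delta^{-2})$ |
| Unclipped | $\tilde O(K/(\gamma\Delta^2))$ | $e^{O(K/\gamma)}\Delta^{-2}$ |
| Clipped at $B=\log(1/\gamma)$ | $\tilde O(K/(\gamma\Delta^2))$ | $O(K^3\gamma^{-6}\Delta^{-2})$ |

**Remark 1 (Size of the problem).** The bounds do not involve the number of nodes or their degrees. The number of relations enters only through a logarithm, so the model may have far more parameters than labels.

**Remark 2 (Inconsistent labels).** With logits in $[0,\log(1/\gamma)]$ and either hinge loss, the theorem tolerates $\epsilon_0\le c\,\epsilon\gamma^2\Delta$. For constant $\gamma$ and $\Delta$, this gives test error $O(\epsilon_0)$ even when the inconsistent nodes are placed adversarially.

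### 4.4 What Does Self-Attention Gain, and What Does It Cost?

The gain comes from the following property, which holds although (2) has no sparsity penalty. Call $\mathcal L$ *admissible* if it has no inconsistent node, or if $B_-=0$ and it has at most $\lambda\Delta KL$ of them.

**Lemma 4.4 (Sparse attention parameters).** Let $\mathcal L$ be admissible and $\lambda>0$ be arbitrary. At every near-stationary point, $\max_j|a_j|\le CK\Gamma$. Moreover, for all $t\in(0,1]$,
$$\#\{j:\ |a_j|>t\ \text{ or }\ \|v_j\|>t\}\le CK\Gamma/t^2.$$

We turn to necessary conditions. Every instance below is a forest that satisfies Assumption 4.1 with $\epsilon_0=0$ for the pattern-and-distance relation. The distribution $\mathcal D$ is uniform on the roots, and $\omega_n$ is uniform on the descendants of root $n$.

A *convolutional learner* sees the labeled sample and the mean features $\bar x_n=\sum_s\omega_n(s)x_s$ of all roots. The law of its predictions must be unchanged when all $\bar x_n$ are multiplied by one orthogonal matrix. This covers fully connected networks of any depth and width on $\bar x_n$, trained by stochastic gradient descent from an isotropic Gaussian or zero first layer. Any loss and any weight decay are allowed.

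**Theorem 4.5 (Lower bound for GCNs).** Let $K$ be even, $\gamma\le1/4$ and $\Delta\le1$. For every convolutional learner there is an instance with $O(K/(\gamma\Delta)^2)$ patterns on which its expected test error is at least
$$\frac12-\frac{114\,L\gamma^2\Delta^2}{K}.$$

The remaining theorems use $K=2$, $\Delta=1$, the linear readout, the smoothed hinge, and gradient flow from zero. We take $1/\gamma$ to be an integer.

**Theorem 4.6 (The rate $1/\gamma$ is tight).** Let $B_-=-\infty$, $B\ge1$ and $\lambda\ge0$. There is an instance with $O(\gamma^{-2})$ patterns such that, if $1\le L\le c/\gamma$, then with probability at least $1/3$ the test error is at least $1/3$ at all times.

**Theorem 4.7 (Unclipped attention is exponentially slow).** Let $\gamma\le c$ and $0\le\lambda\le\gamma$. There is an instance with $O(1/\gamma)$ patterns on which unclipped gradient flow on the population objective has test error at least $1/8$ at all times $t\le e^{c/\gamma}$.

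### 4.5 Where Should the Positional Encoding Enter?

Li et al. (2024), following Ying et al. (2021), add a trainable distance bias to the logits and share the values across distances. Corollary 4.3 has no analogue for this design.

**Theorem 4.8 (Positions in the logits are not enough).** Let the value of a node depend only on its pattern. Let the logits be arbitrary smooth functions of further trainable parameters, vanishing when those parameters are zero. They may depend on both patterns and on the distance. There is an instance with $\gamma=1/4$ on which gradient flow on the population objective has test error at least $1/8$ at all times, for every $\lambda\ge0$.

### 4.6 Proof Sketch

Consider an exact stationary point with a linear readout, the hinge loss and no clipping. Weight each labeled node by its loss slope divided by its softmax denominator. After scaling by $\lambda\Delta L$, let $\sigma_j$ be the weighted share of relation $j$, and let $g_j$ be the same sum signed by the labels. Stationarity gives

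$$v_j=e^{a_j}g_j,\qquad a_j\ge v_j^2-\Delta e^{a_j}\sigma_j,\qquad\sum_ja_j=0.$$

The vote (4) survives any reweighting of the nodes. So some voter has $|g_j|\ge\Delta\sigma_j/2$ and also $|g_j|\ge\gamma Q/(2K)$, where $Q=\Delta\sum_j\sigma_j$ is the total residual.

For this voter, $a_j\ge v_j^2-2|v_j|$. Hence $|g_j|\le|v_j|e^{2|v_j|-v_j^2}$, which is bounded by an absolute constant. This proves $Q=O(K/\gamma)$.

The negative logits have total size at most $Q$. Since the logits sum to zero, so do the positive ones. Sparsity follows, and a counting argument turns it into generalization.

## 5 Conclusion, Limitation, and Future Work

For a one-layer GT with position-dependent logits and values, a small training gradient implies generalization whenever the labels follow a sparse vote. Attention saves a factor $1/\gamma$ in labels, and clipping achieves this saving in polynomial time.

The model has one head, finitely many patterns and merged key-query weights. It differs from that of Li et al. (2024) in its PE, skip connection and weight decay, and its tuning uses bounds on $K$, $\gamma$ and $\Delta$. The iteration bound is proved for the linear readout only.

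The lower bounds concern the stated training procedures, since exhaustive search over $\mathcal K$ needs only $\tilde O(K/\epsilon)$ labels. Theorem 4.5 does not cover networks that apply a nonlinearity before aggregation. Extending Theorem 4.2 to several heads or layers remains open.

# APPENDIX

Section A derives the stationarity equations. Section B states two key lemmas and proves the results of Section 4. Section C proves the key lemmas.

## A Preliminaries

We use two published results.

**Fact A.1** (consequence of Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Pi$, and let $\widehat{\mathcal D}$ be the empirical law of $L$ independent draws from $\mathcal D$. With probability at least $1-\delta$, every set $\mathcal B$ in the class satisfies
$$\mathcal D(\mathcal B)\le2\widehat{\mathcal D}(\mathcal B)+\frac4L\log\frac{4\Pi(2L)}\delta.$$

**Fact A.2** (Bartlett et al., 2019). Thresholded ReLU networks with a fixed architecture of bounded depth and $W$ weights have VC dimension $O(W\log W)$.

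Write
$$Z_n=\sum_jc_{nj}e^{a_j},\qquad p_{nj}=\frac{c_{nj}e^{a_j}}{Z_n},\qquad h_n=\sum_jp_{nj}v_j,\qquad f_n=\Phi(h_n).$$
Thus $F(n)=f_n/\Delta$. The first coordinate of $\nabla\Phi(h_n)$ is $1$, and homogeneity gives $\langle\nabla\Phi(h_n),h_n\rangle=f_n$.

Sums over $n$ run over $\mathcal L$. Define
$$r_n=\frac{\varrho(y_nF(n))}{\lambda\Delta L},\qquad G_j=\sum_nr_ny_np_{nj}\nabla\Phi(h_n),\qquad H_j=\sum_nr_ny_nf_np_{nj},$$
and put $\alpha_j=\langle v_j,G_j\rangle-H_j$. Homogeneity gives

$$\sum_j\alpha_j=\sum_nr_ny_n\big(\langle\nabla\Phi(h_n),h_n\rangle-f_n\big)=0.\tag{6}$$

Since $\partial h_n/\partial a_j=p_{nj}(v_j-h_n)$, we have $\nabla_{v_j}\mathcal J=\lambda(v_j-G_j)$ and $\partial_{a_j}\mathcal J=\lambda(a_j-\alpha_j)$. Near-stationarity therefore means

$$v_j=G_j+\zeta_j,\qquad a_j+\nu_j=\alpha_j+\xi_j,\qquad\sum_j\big(\|\zeta_j\|^2+\xi_j^2\big)\le1.\tag{7}$$

Because $B_-\le0\le B$, we have $a_j\nu_j\ge0$. Hence

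$$|a_j|\le|\alpha_j|+|\xi_j|.\tag{8}$$

Next define
$$\sigma_j=\sum_n\frac{r_n}{Z_n}c_{nj},\qquad g_j=\sum_n\frac{r_n}{Z_n}y_nc_{nj},\qquad Q=\Delta\sum_j\sigma_j=\Delta\sum_n\frac{r_n}{Z_n},$$
and $\chi_j=L^{-1}\sum_np_{nj}$, so that $\sum_j\chi_j=1$.

The first coordinate of $G_j$ is $e^{a_j}g_j$. By (3), the quantity $r_ny_nf_n$ is at most $\Delta r_n$ when $y_nF(n)\le1$, and at most $1/L$ otherwise. Therefore

$$e^{a_j}|g_j|\le\|G_j\|,\qquad H_j\le\Delta e^{a_j}\sigma_j+\chi_j.\tag{9}$$

## B Key Lemmas and Proofs of the Main Theorems

Both lemmas concern any near-stationary point for an admissible sample.

**Lemma B.1 (Bounded residual).** $Q\le616K\Gamma$.

**Lemma B.2 (Bounded promotion).** With $D=1700K\Gamma$,
$$\sum_j|\alpha_j|\le2D,\qquad\sum_{j:\,a_j\le1}\|v_j\|^2\le2D.$$

### Proof of Lemma 4.4

By (8) and Lemma B.2, $|a_j|\le2D+1$ for all $j$.

If $|a_j|>t$, then $|\alpha_j|>t/2$ or $|\xi_j|>t/2$. This happens for at most $4D/t+4/t^2$ indices. All other indices have $a_j\le1$, so at most $2D/t^2$ of them have $\|v_j\|>t$. ∎

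### Proof of Theorem 4.2

By Markov's inequality, $\mathcal L$ is admissible with probability at least $0.995$. Fix such a sample, a readout and a near-stationary point.

*Step 1: training margins.* Lemma 4.4 and the constraint $a_j\le B$ give $Z_n\le E$. So a labeled node with $y_nF(n)\le1/2$ contributes at least $\varrho_0/(\lambda LE)$ to $Q$. By Lemma B.1 and (5),

$$\widehat{\mathcal D}\{n:y_nF(n)\le\tfrac12\}\le\lambda EQ/\varrho_0\le\epsilon/4.\tag{10}$$

*Step 2: a sparse surrogate.* Let $S$ be the set counted in Lemma 4.4 with $t=\Delta/(8\Lambda)\le1/8$. Its size is at most $s=\lceil CK\Gamma\Lambda^2/\Delta^2\rceil$. For every node $n\in\mathcal V$, put
$$U_n=\sum_{j\in S}c_{nj}e^{a_j}v_j,\qquad\kappa_n=1-\sum_{j\in S}c_{nj},$$
and let $\mathcal B=\{n:\ y_n\Phi(U_n)\le\Delta\kappa_n/4\}$.

By homogeneity, $Z_nf_n=\Phi(\sum_jc_{nj}e^{a_j}v_j)$. The definition of $S$ then gives
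$$|Z_nf_n-\Phi(U_n)|\le\Lambda\kappa_ne^{1/8}t\le\Delta\kappa_n/7,\qquad Z_n\ge e^{-1/8}\kappa_n.$$

If $y_nf_n\le0$, the first inequality shows that $n\in\mathcal B$. If $y_nf_n>\Delta/2$, then
$$y_n\Phi(U_n)>\big(\tfrac12e^{-1/8}-\tfrac17\big)\Delta\kappa_n\ge\Delta\kappa_n/4,$$
so $n\notin\mathcal B$. We have shown

$$\{n:y_nF(n)\le0\}\subseteq\mathcal B\subseteq\{n:y_nF(n)\le\tfrac12\}.\tag{11}$$

*Step 3: counting.* Consider all sets of the form $\mathcal B$ with $|S|\le s$, arbitrary vectors in place of $e^{a_j}v_j$, and arbitrary perceptron weights. This class does not depend on $\mathcal L$.

There are at most $(R+1)^s$ choices of $S$. For fixed $S$ and a fixed label, membership is decided from $(c_{nj})_{j\in S}$ by a ReLU network of bounded depth with $W=O(ms+P)$ weights. Here each linear unit is written as a difference of two ReLUs.

By (5), $W\le L$. Fact A.2 and Sauer's lemma, applied once for each label, give
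$$\log\Pi(2L)\le s\log(R+1)+CW\log^2(2L).$$
Apply Fact A.1 with $\delta=0.005$. By (5), (10) and (11), the test error is at most $\mathcal D(\mathcal B)\le\epsilon/2+\epsilon/2$. ∎

### Proof of Corollary 4.3

The set $\{\mathcal J\le J_0\}$ lies in the ball of radius $\rho=\sqrt{2J_0/\lambda}\ge1$. Along a unit direction $(a',v')$, the first two derivatives of $f_n$ are
$$\mathbb E v'+\mathrm{Cov}(v,a')\qquad\text{and}\qquad2\,\mathrm{Cov}(v',a')+\mathbb E\big[(v-f_n)(a'-\mathbb Ea')^2\big],$$
where the index $j$ has law $(p_{nj})_j$. Both are $O(\rho)$ on the ball of radius $2\rho$. On that ball, $\nabla\mathcal J$ is therefore $\beta$-Lipschitz and has norm at most $\beta$, with $\beta=C\rho^2/\Delta^2$.

With step size $1/\beta$, each step has length at most $1$. By induction, the iterates stay in $\{\mathcal J\le J_0\}$ and satisfy the descent inequality
$$\mathcal J(\psi_{t+1})\le\mathcal J(\psi_t)-\tfrac\beta2\|\psi_{t+1}-\psi_t\|^2.$$

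The vector $\beta(\psi_t-\psi_{t+1})-\nabla\mathcal J(\psi_t)$ lies in the normal cone of the feasible set at $\psi_{t+1}$. So $\psi_{t+1}$ is near-stationary whenever $2\beta\|\psi_{t+1}-\psi_t\|\le\lambda$.

Every other step lowers $\mathcal J\ge0$ by at least $\lambda^2/(8\beta)$. There are at most $8\beta J_0/\lambda^2$ such steps, and Theorem 4.2 applies to the rest. ∎

### Proof of Theorem 4.5

Put $q=\lfloor1/\Delta\rfloor$, $k=\lfloor q(1-\gamma)/(2\gamma)\rfloor$ and $N_0=2k^2$. Then $k\ge3/(32\gamma\Delta)$.

Take $K/2$ blocks of $N_0$ stars, with disjoint sets of leaf patterns. In each block, independently, choose a uniformly random labeling with equally many roots of each sign. A block has two voter patterns $\mu_\pm$ and one pattern $\mu_i$ for each of its roots $i$. Root $n$ has

- $qk\pm ky_n$ leaves of pattern $\mu_\pm$;
- $N_0\mathbf 1[i=n]+1-y_ny_i$ leaves of pattern $\mu_i$, for each $i$ in its block.

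Every root has degree $2qk+2N_0$. The voters have share $q/(q+2k)\ge\gamma$ and margin $1/q\ge\Delta$. So (4) holds.

Since $\sum_iy_i=0$, the count vectors of roots $n,n'$ in one block have inner product
$$2q^2k^2+2k^2y_ny_{n'}+N_0^2\mathbf 1[n=n']+2N_0(1-y_ny_{n'})+N_0(1+y_ny_{n'}).$$
The coefficient of $y_ny_{n'}$ is $2k^2-N_0=0$. Different blocks are orthogonal. Hence the Gram matrix of $(\bar x_n)$ does not depend on the labeling.

Two families of vectors with the same Gram matrix differ by an orthogonal map. So, given the labeled sample, the predictions are independent of the unseen labels.

In a block with $l$ labeled roots, the unseen labels are exchangeable and include at least $N_0/2-l$ of each sign. The expected number of errors there is at least $N_0/2-l$.

There are $Kk^2\ge K/(114\gamma^2\Delta^2)$ roots in total, so the expected error is at least $1/2-L/(Kk^2)$. Some labeling attains at least this average. ∎

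### Proof of Theorem 4.6

Take $\gamma^{-2}$ stars of each label, each with $1/\gamma$ leaves. A positive star has one leaf $\mu_+$ and $2000$ leaves $\mu_0$. A negative star has one leaf $\mu_-$ and one leaf $\mu_0$. All other leaves of a star carry a pattern private to that star. The voters are $\mu_\pm$.

With probability at least $1/2-L^2\gamma^2\ge1/3$, the labeled roots are distinct and at least half are positive. Assume this. The private parameters of unlabeled stars remain zero.

Work until the first time that a logit or one of $v_+,v_-,v_0$ reaches absolute value $1$. Until then, each leaf has attention weight in $[e^{-2}\gamma,e^2\gamma]$. The private pattern of root $n$ has total weight $q_n\ge1-C\gamma\ge0.9$.

For a labeled root, let $u_n$ be $y_n$ times its private value, and put
$$I_n(t)=\frac1L\int_0^te^{-\lambda(t-t')}\varrho\big(y_nF_{t'}(n)\big)\,dt'.$$
The flow equation for $u_n$ gives $0.9I_n\le u_n\le I_n$. Also $|y_nF(n)-q_nu_n|\le1-q_n\le0.1$. Hence $\varrho=1$ when $I_n\le0.4$, and $\varrho=0$ when $I_n\ge1.4$.

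Let $I^*$ be the increasing solution of $\dot I^*=1/L-\lambda I^*$ with $I^*(0)=0$. Since $\dot I_n=\varrho/L-\lambda I_n$,
$$\min\{I^*,0.4\}\le I_n\le\min\{I^*,1.4\}.\tag{12}$$

The derivative of $F(n)$ in any logit or shared value is $O(\gamma)$. For the private logit this follows from $|u_n-y_nF(n)|\le2.4(1-q_n)$. Integrating the flow, all these parameters have absolute value at most $C\gamma\sum_nI_n\le C'\gamma L\le1/2$. So the stopping time is infinite and the clip is never active.

Let $I_\pm$ be the sum of $I_n$ over labeled roots of sign $\pm$. By (12), $I_+\ge I_-/4$. The flow equations give
$$v_0\ge\gamma(2000e^{-2}I_+-e^2I_-)\ge e^4\gamma I_-,\qquad|v_-|\le e^2\gamma I_-.$$
Thus $e^{a_0}v_0+e^{a_-}v_-\ge0$, and every unlabeled negative root is misclassified. The error is at least $1/2-L\gamma^2/2\ge1/3$. ∎

### Proof of Theorem 4.7

*The instance.* Use voters $\mu_\pm$, decoys $\mu'_\pm$, and $1/\gamma$ background patterns. For each label $y$, take seven stars of type 1 and one star of type 2, with these shares of leaves:

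- Type 1 has share $\gamma$ of $\mu_y$ and $(1-\gamma)/2$ of $\mu'_y$. The rest is spread evenly over the background patterns.
- Type 2 has share $\gamma$ of $\mu_y$ and $1-\gamma$ of $\mu'_{-y}$.

The gradient is locally Lipschitz, so the flow is unique and preserves the symmetries of the instance. The voters therefore have a common logit $a$ and values $\pm v$. The decoys have a common logit $d$ and values $\pm u$. The background patterns have logit $b$ and value $0$.

By (6), the sum of all logits stays zero. With $x=a+d$, this gives $b=-2\gamma x$.

Let $p_i$ and $q_i$ be the attention weights of the voter and the decoy in type $i$, and let $o=1-p_1-q_1$. The margins are $F_1=p_1v+q_1u$ and $F_2=p_2v-q_2u$. With $s_1=\frac7{16}\varrho(F_1)$ and $s_2=\frac1{16}\varrho(F_2)$, the flow is

$$
\begin{aligned}
\dot v+\lambda v&=s_1p_1+s_2p_2,&\dot a+\lambda a&=s_1p_1(v-F_1)+s_2p_2(v-F_2),\\
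\dot u+\lambda u&=s_1q_1-s_2q_2,&\dot x+\lambda x&=s_1oF_1.
\end{aligned}
$$

In particular $v\ge0$. Let $T$ be the first time that one of $|a|,|b|,v,-d$ reaches $0.01$. For small $\gamma$, on $[0,T]$,
$$q_1\ge0.45,\qquad q_2\ge0.9,\qquad p_1,p_2\le C\gamma e^{-d},\qquad ce^{-d}\le o\le Ce^{-d}.$$

*Type 2 is misclassified on $[0,T]$.* Whenever $u\le1/2$, we have $F_1\le1/2$, and so
$$\dot u\ge\tfrac7{16}(0.45)-\tfrac1{16}-\tfrac\gamma2\ge0.1.$$
Hence $u\ge\min\{t/10,1/2\}$, whereas $v\le\min\{C\gamma t,0.01\}$. It follows that $v\le u$, $F_2\le0$ and $s_2=1/16$. The test error is thus at least $1/8$. It also follows that $0\le F_1\le u$, so $x\ge0$ and $-d\le|a|$.

*Type 1 keeps a constant slope.* We claim that $s_1\ge1/200$ on $[0,T]$. At a time when $s_1=1/200$, we have $F_1<1$ and hence $u\le3$. At that time,
$$\dot v,\dot a=O(\gamma),\qquad\dot x\le s_1,\qquad\dot d\le s_1+O(\gamma),\qquad-\dot b\le2\gamma s_1.$$
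Therefore
$$
\begin{aligned}
\dot F_1&=q_1\dot u+p_1\dot v+p_1(v-F_1)\dot a+q_1(u-F_1)\dot d-oF_1\dot b\\
&\le4s_1-\frac{0.45\cdot0.9}{16}+O(\gamma)<0.
\end{aligned}
$$
So $F_1$ cannot cross this level, which proves the claim. In particular, $u\le3$ on $[0,T]$.

*The time $T$ is exponential.* For $5\le t\le T$ we have $F_1\ge q_1u\ge0.2$, and hence $\dot x+\lambda x\ge ce^{-d}$. On all of $[0,T]$, then,
$$|\dot v+\lambda v|+|\dot a+\lambda a|\le C\gamma e^{-d}\le C'\gamma\big(\mathbf 1[t\le5]+\dot x+\lambda x\big).$$
Multiplying by $e^{\lambda t}$ and integrating shows that $v$ and $|a|$ are at most $C\gamma(1+x)$. The same bound holds for $|b|$ and $-d$.

Finally, $\dot x\le Ce^{-x}$, so $x\le\log(1+Ct)$. If $T$ is finite, then $0.01\le C\gamma(1+\log(1+CT))$. This gives $T\ge e^{c/\gamma}$. ∎

### Proof of Theorem 4.8

Each root has one child, and that child has three children. For each label $y$, take four such trees. The child always has pattern $\mu_y$. The grandchildren all have pattern $\mu_{-y}$ in three of the trees, and pattern $\mu_y$ in the fourth. The vote at distance one satisfies (4) with $\gamma=1/4$ and $\Delta=1$.

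Let $v_\pm$ be the two values. Attention is uniform at time zero, so
$$\frac d{dt}(v_+-v_-)\Big|_{t=0}=\frac34\Big(-\frac12\Big)+\frac14=-\frac18.$$
Thus $v_+<v_-$ for small $t>0$. Since the initial gradient is nonzero, the objective is below its initial value $\ell(0)$ for every $t>0$.

If $v_+=v_-=v$, every root has output $v$, whatever the logits. By convexity, the objective is then at least $\frac12(\ell(v)+\ell(-v))\ge\ell(0)$. Hence $v_+<v_-$ for all $t>0$.

The fourth positive tree has output $v_+$, and the fourth negative tree has output $v_-$. At least one of them is misclassified. ∎

## C Proofs of the Key Lemmas

### Proof of Lemma B.1

Let $S_0$ be the sum of $r_n/Z_n$ over the inconsistent labeled nodes. Then $S_0\le K$. Indeed, if such nodes exist, admissibility gives $Z_n\ge1$, and there are at most $\lambda\Delta KL$ of them, each with $r_n\le1/(\lambda\Delta L)$.

*The vote survives reweighting.* The quantity $\sum_{j\in\mathcal K}(y_nw_j-\Delta/2)c_{nj}$ is at least $\gamma\Delta/2$ for a consistent node. For an inconsistent node it is at least $-3/2\ge\gamma\Delta/2-2$. Multiplying by $r_n/Z_n$ and summing gives
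$$\sum_{j\in\mathcal K}\Big(|g_j|-\frac\Delta2\sigma_j\Big)\ge\frac{\gamma Q}2-2K.$$
Let $\mathcal K'=\{j\in\mathcal K:|g_j|\ge\Delta\sigma_j/2\}$. Dropping negative terms, we obtain

$$\sum_{j\in\mathcal K'}|g_j|\ge\frac{\gamma Q}2-2K.\tag{13}$$

*Voters below the clip.* Let $j\in\mathcal K'$ have $a_j<B$, so that $\nu_j\le0$. Put $x=\|G_j\|$. By (9) and the definition of $\mathcal K'$, we have $H_j\le2x+1$. By (7),
$$a_j\ge\langle v_j,G_j\rangle-H_j-1\ge(x^2-x)-(2x+1)-1.$$
Using (9) again, together with $x\le e^{x-1}$,

$$|g_j|\le xe^{-a_j}\le e^{1+4x-x^2}\le e^5<149.\tag{14}$$

*Voters at the clip.* These exist only if $B<\infty$. Put $X^2=\sum_j\|G_j\|^2$. By (6), (7) and (9),
$$X^2=\sum_jH_j-\sum_j\langle\zeta_j,G_j\rangle\le e^BQ+1+X.$$
Hence $X\le2+\sqrt{e^BQ}$. By (9) and Cauchy–Schwarz,

$$\sum_{j\in\mathcal K':\,a_j=B}|g_j|\le e^{-B}\sqrt K\,X\le2K+\sqrt{Ke^{-B}Q}\le2K+\frac{\gamma Q}4+\frac{Ke^{-B}}\gamma.\tag{15}$$

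Combining (13), (14) and (15) gives $\gamma Q/4\le153K+Ke^{-B}/\gamma$. Therefore $Q\le616K\Gamma$. ∎

### Proof of Lemma B.2

If $a_j>1$, then $\nu_j\ge0$, and (7) gives $\alpha_j\ge a_j-1>0$.

If $a_j\le1$, then (7) and (9) give

$$\alpha_j=\|v_j\|^2-\langle v_j,\zeta_j\rangle-H_j\ge\tfrac12\|v_j\|^2-\delta_j,\tag{16}$$

where $\delta_j=\frac12\|\zeta_j\|^2+e\Delta\sigma_j+\chi_j\ge0$. By Lemma B.1, $\sum_j\delta_j\le\frac32+eQ\le D$.

So the negative parts of the $\alpha_j$ sum to at most $D$. By (6), the positive parts have the same sum. This proves the first claim.

By (6) and the first line of the proof, $\sum_{j:a_j\le1}\alpha_j\le0$. Summing (16) over these indices proves the second claim. ∎
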